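# The Cost of Using Margins: Sample Size Limits for Conditional Random Sampling with Known Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples *Conditional Random Sampling (CRS)* needs, in the worst case, to take full advantage of marginal histograms. Suppose the entries lie in $\{0,1/m,\dots,1\}$, every row's histogram is known, and $t$ columns are sampled with replacement. Asymptotic theory promises a variance $V/t$, where $V$ depends on the data and may be zero.

For the inner product, $l_1$ distance and squared $l_2$ distance of two rows (normalized per column, with $m\ge4$), we prove that the minimax excess of the mean squared error over $V/t$ is $\Theta(\min(1/t,\,m^3/t^2))$. When $1\ll t\ll m^3$, the histograms do not even improve the leading constant of the worst-case error for the two distances, and this remains true if $V=0$ is guaranteed. For three-way products, the threshold $m^3$ becomes $2^{\Theta(m)}$. For $n$-way associations in boolean data it is $n^{(1+o(1))n}$, far more than the $2^n$ cells of the contingency table.

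## 1 Introduction

*Conditional Random Sampling*, due to Li, Church and Hastie [12], estimates distances and associations between the rows of a large sparse matrix. It permutes the $D$ columns and keeps the first $k$ non-zeros of each row. At query time, the sketches reveal a sample of about $kD/f$ columns, where $f$ is the largest number of non-zeros in the queried rows.

Statistics of single rows are cheap to store exactly. Section 5 of [12] proposes using them, up to entire marginal histograms, to sharpen the estimates. For two boolean rows it gives the asymptotic variance of the maximum likelihood estimator (MLE) under margin constraints. The multi-way boolean case is treated in [11].

Such variances are limits as the sample grows, whereas a sketch is meant to be small. We ask how large the sample must be before *any* estimator can deliver the asymptotic variance on all data. For entries with $m$ equally spaced non-zero levels, the answers are as follows.

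| Known histograms | Statistic | Threshold sample size |
|---|---|---|
| One row | any bounded statistic | $O(m)$ |
| Two rows | inner product, $l_1$, squared $l_2$ | $\Theta(m^3)$ |
| Three rows | three-way product | $2^{\Theta(m)}$ |
| $n$ boolean rows | $n$-way association | $n^{(1+o(1))n}$ |
| $n$ rows, $n\to\infty$ | $n$-way product | $n^{(1+o(1))nm}$ |

Well above the threshold, one unbiased estimator has variance at most $(V+o(1))/t$, uniformly over the data. Below it, in the last four cases, every estimator has mean squared error $\Omega(1/t)$ on some data whose asymptotic variance is zero.

The thresholds exceed both the number of constraints and the number of cells. They arise because the margin equations can turn a change in a few unobserved cells into a much larger change in the answer.

We work in the sampling-with-replacement model used for the variance analysis in [12]. Section 7 transfers the bounds to actual sketches of arbitrarily sparse data.

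## 2 The Procedure for Using Marginal Histograms

### 2.1 The Sampling Model

A query concerns $n$ rows with entries in $\{0,1/m,\dots,1\}$. Each column is then a *cell* $x\in\{0,1/m,\dots,1\}^n$. The joint histogram is a *table*, that is, a probability distribution $P$ on the cells. We write $Pg=\sum_xP(x)g(x)$.

The goal is to estimate $\theta(P)=P\psi$ for a given function $\psi$ with values in $[0,1]$. For two rows, the choices $\psi=xy$, $|x-y|$ and $(x-y)^2$ make $D\theta$ the inner product, the $l_1$ distance and the squared $l_2$ distance. The choice $\psi=x_1\cdots x_n$ gives the $n$-way association.

An estimator, possibly biased or randomized, sees the $n$ marginals of $P$ and independent samples $Z_1,\dots,Z_t$ from $P$. The marginals determine $Pg$ for every $g$ in the space
$$\mathcal G=\{g_1(x_1)+\dots+g_n(x_n)\},\qquad d=\dim\mathcal G=nm+1,$$
of *additive* functions. Define
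$$V(P)=\min_{g\in\mathcal G}P(\psi-g)^2. \tag{1}$$

For a fixed table with positive entries, $V(P)/t$ is the classical efficient asymptotic variance, which the constrained MLE attains [4, 9]. For two boolean rows with $f_1,f_2$ non-zeros and inner product $a$, it gives formula (18) of [12]:
$$\frac{D^2V}{t}=\frac Dt\left(\frac1a+\frac1{f_1-a}+\frac1{f_2-a}+\frac1{D-f_1-f_2+a}\right)^{-1}. \tag{2}$$

We measure the gap between this limit and what is achievable by
$$R_t=\inf_{\hat\theta}\sup_P\left[E(\hat\theta-\theta)^2-\frac{V(P)}t\right],\qquad R_t^0=\inf_{\hat\theta}\sup_{P:\,V(P)=0}E(\hat\theta-\theta)^2 .$$
The margin-free estimator $\frac1t\sum_i\psi(Z_i)$ shows that
$$R_t^0\le R_t\le\frac1{4t}. \tag{3}$$
Our upper bounds are for $R_t$. Our lower bounds are for $R_t^0$, so they hold even if $V/t$ is replaced by any multiple of itself. Throughout, $c$ denotes a positive absolute constant.

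### 2.2 The Estimation Procedure

Let
$$B=\begin{cases}m+1,&n=2,\\ 1+d\,(n+1)^{d/2},&n\ge3,\end{cases}\qquad \mathcal K=\{g\in\mathcal G:\|\psi-g\|_\infty\le B\}.$$
Split the sample into two halves whose sizes differ by at most one. On each half, fit $\psi$ by least squares over $\mathcal K$, breaking ties by a rule that ignores the order of the samples. Let $\hat g^{(i)}$ be the fit from the half that does not contain $Z_i$. The estimator is
$$\hat\theta_{LS}=\frac1t\sum_{i=1}^t\left[\psi(Z_i)-\hat g^{(i)}(Z_i)+P\hat g^{(i)}\right]. \tag{4}$$
The term $P\hat g^{(i)}$ is computed from the marginals.

### 2.3 The Computational Cost

Each fit is a convex quadratic program with $d$ variables and $2(m+1)^n$ linear constraints. The sample enters only through its cell counts. For pairwise queries, there are $O(m)$ variables and $O(m^2)$ constraints.

## 3 The Theoretical Variance Analysis

**Theorem 1.** *For every $\psi$ with values in $[0,1]$, every table $P$ and every $t\ge1$, the estimator (4) is unbiased, and*
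$$\mathrm{Var}(\hat\theta_{LS})\le\frac{V(P)}t+\frac{8dB^2}{t^2}.$$
*The second term is at most $96m^3/t^2$ for $n=2$, and at most $32d^3(n+1)^d/t^2$ for $n\ge3$.*

We first show that restricting the fit to $\mathcal K$ loses nothing.

**Lemma 1.** *For every $P$, the minimum in (1) is attained at some $g^*\in\mathcal K$.*

*Proof.* Let $\Phi$ be the 0/1 matrix with one row per cell, whose $d$ columns are the constant function and the indicators of the non-zero values of each coordinate. Its columns form a basis of $\mathcal G$. Call a set $S$ of $d$ cells *basic* if the submatrix $\Phi_S$ is invertible. For such $S$, let $g_S\in\mathcal G$ agree with $\psi$ on $S$.

We claim that $g_S\in\mathcal K$. For $n=2$, view cells as edges of the complete bipartite graph with $m+1$ vertices on each side. An additive function has alternating sum zero around every cycle, so a basic set is a spanning tree. For a cell $x\notin S$, the residual $\psi(x)-g_S(x)$ is the alternating sum of $\psi$ around the cycle that $x$ closes. This sum has at most $m+1$ terms of each sign, so its magnitude is at most $m+1$.

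For $n\ge3$, every row of $\Phi$ has norm at most $\sqrt{n+1}$, and $|\det\Phi_S|\ge1$. By Cramer's rule and Hadamard's inequality, every row of $\Phi$ is a combination of the rows in $S$ with coefficients of magnitude at most $(n+1)^{d/2}$. Hence $\|g_S\|_\infty\le d(n+1)^{d/2}$, which proves the claim.

Now suppose $P>0$. Put $W=\mathrm{diag}(P)$ and $P_S=\prod_{x\in S}P(x)$, and let $\Phi^{(j)}$ be $\Phi$ with column $j$ replaced by $\psi$. By Cramer's rule and the Cauchy–Binet formula, the $j$th coefficient of the minimizer is
$$\frac{\det(\Phi^TW\Phi^{(j)})}{\det(\Phi^TW\Phi)}=\frac{\sum_SP_S\det\Phi_S\,\det\Phi^{(j)}_S}{\sum_SP_S(\det\Phi_S)^2}.$$
Thus the minimizer is an average of the $g_S$, with weights proportional to $P_S(\det\Phi_S)^2$, and it lies in $\mathcal K$. For general $P$, take a limit of positive tables and use the compactness of $\mathcal K$. ∎

**Lemma 2.** *The least squares fit $\hat g$ over $\mathcal K$ from $s\ge0$ samples satisfies $E\,P(\hat g-g^*)^2\le 2dB^2/(s+1)$.*

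*Proof.* Draw $s+1$ samples. Let $\tilde g$ be the fit from all of them, and let $\hat g_i$ be the fit without $Z_i$. Fix $i$ and put $v_j=(\tilde g-\hat g_i)(Z_j)$. Optimality over the convex set $\mathcal K$ gives
$$\sum_j(\psi-\tilde g)(Z_j)\,v_j\ge0,\qquad \sum_{j\ne i}(\psi-\hat g_i)(Z_j)\,v_j\le0 .$$
Subtracting, we obtain $\|v\|^2\le(\psi-\hat g_i)(Z_i)\,v_i\le B|v_i|$.

Let $\Pi$ be the orthogonal projection onto $\{(g(Z_j))_j:g\in\mathcal G\}$. This space contains $v$, so $v_i^2\le\Pi_{ii}\|v\|^2$. Hence $|v_i|\le B\Pi_{ii}$, and
$$(\psi-\hat g_i)^2(Z_i)\le(\psi-\tilde g)^2(Z_i)+2B^2\Pi_{ii}.$$
Average over $i$ and take expectations. The trace of $\Pi$ is at most $d$, and $\tilde g$ fits the sample at least as well as $g^*$. Therefore $E\,P(\psi-\hat g)^2\le V+2dB^2/(s+1)$. Since $g^*$ is an orthogonal projection in $L^2(P)$, we also have $P(\psi-\hat g)^2=V+P(\hat g-g^*)^2$. ∎

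*Proof of Theorem 1.* Put $r=\psi-g^*$ and $h_i=\hat g^{(i)}-g^*$. The function $r$ is orthogonal to $\mathcal G$ in $L^2(P)$, so $Pr=0$. Then
$$\hat\theta_{LS}-\theta=\frac1t\sum_ir(Z_i)+U_1+U_2,$$
where $U_b$ is the sum of $(Ph_i-h_i(Z_i))/t$ over half $b$. Every term has mean zero, and the first sum has variance $V/t$.

The first sum is uncorrelated with each $U_b$, because $E[r(Z_j)(Ph_i-h_i(Z_i))]=0$ for all $i,j$. For $j\ne i$, this follows by integrating over $Z_i$. For $j=i$, it follows from $r\perp\mathcal G$.

Given the other half, the terms of $U_b$ are independent. If half $b$ has size $t_b$, Lemma 2 gives
$$EU_b^2\le\frac{t_b}{t^2}\cdot\frac{2dB^2}{t-t_b+1}\le\frac{2dB^2}{t^2}.$$
Hence $E(U_1+U_2)^2\le8dB^2/t^2$. ∎

For two boolean rows, Theorem 1 makes (2) a finite-sample bound for an unbiased estimator, up to an additive $96(D/t)^2$.

If only the first histogram is known, let $\mathcal G$ consist of the functions of $x_1$ and define $V$ accordingly. The minimizer is then a conditional mean, so the proof applies with $B=1$ and $d=m+1$. This gives the first line of the table in Section 1.

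## 4 A Brief Review of Estimation with Known Margins

Adjusting a sampled table to known margins goes back to Deming and Stephan [6]. Asymptotic efficiency was established by Ireland and Kullback [9] for fixed tables, and by Bickel, Ritov and Wellner [4] for general bivariate distributions under regularity conditions. Portier and Segers [15] allow a growing number of control variates under a leverage condition. It is known from other problems that pointwise efficiency need not be attainable uniformly [16].

The closest finite-sample result we know is by Liu, Mehta, Pal and Harchaoui [13], who analyze iterative balancing to two marginals. Their remainder is of order $t^{-3/2}$, up to logarithms. Their bound depends on the smallest marginal probability, the number of iterations and the spectrum of the table. Theorem 1 uses a different estimator, has a remainder of order $t^{-2}$, and has none of these dependencies. We know of no earlier lower bound that identifies the thresholds of Section 1.

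Several of our tools are borrowed:

- Sample splitting for control variates appears in [2].
- The averaging identity in Lemma 1 is due to Jacobi; see [3].
- Lemma 2 is the stability argument of [8, 10].
- The lower bounds use Le Cam's method with mixtures [17].
- The contrast between bipartite and general constraint matrices is familiar from circuit imbalances in linear programming [7].

Other sketches change the sampling itself, for example by favoring large entries [5], and there are space lower bounds for general set summaries [14]. Our lower bounds concern what can be extracted from the uniform samples that CRS provides.

## 5 The Limits of Marginal Information

### 5.1 Amplifiers

Call a signed table *null* if all its marginals vanish. Call a set of cells *free* if it supports no non-zero null table. By linear duality, every function on a free set is the restriction of an additive function. Hence $V(P)=0$ whenever $P$ has free support.

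An *amplifier* consists of a set $H$ of *heavy* cells, a rational signed table $z$ on $H$, and $q$ pairs of distinct *light* cells $e_j^+,e_j^-$ outside $H$. Writing $\delta_e$ for the unit mass at $e$, we require the following.

1. Each $z_j=z+\delta_{e_j^+}-\delta_{e_j^-}$ is null.
2. For every $\sigma\in\{\pm1\}^q$, the set $H\cup\{e_1^{\sigma_1},\dots,e_q^{\sigma_q}\}$ is free.
3. The *gains* $\Gamma_j=\sum_xz_j(x)\psi(x)$ lie in $[\Gamma,8\Gamma]$ for some $\Gamma>0$.
4. $H$ contains the zero cell and a cell $h^\circ$ with no zero coordinate.

Condition 1 implies $\sum_xz(x)=0$ and $\|z\|_1\ge1$. Negating $z$ and exchanging every $e_j^+$ with $e_j^-$ reverses all gains, so a common negative sign is harmless.

Let $\pi_+$ and $\pi_-$ be the positive and negative parts of $z$, normalized to be distributions. Let $\pi_0$ be the equal mixture of $\delta_{h^\circ}$ and the uniform distribution on $H$. Take $0<\alpha\le1/2$ and $\lambda>0$, and assume
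$$q\lambda\le\frac\alpha2,\qquad q\kappa\le\frac12,\qquad\text{where }\kappa=\frac{\lambda\|z\|_1}{2(1-\alpha)}. \tag{5}$$
For $\sigma\in\{\pm1\}^q$, put $\xi=\kappa\sum_j\sigma_j$ and define
$$P_\sigma=(1-\alpha)\left[\frac{1+\xi}2\pi_++\frac{1-\xi}2\pi_-\right]+(\alpha-q\lambda)\pi_0+\lambda\sum_j\delta_{e_j^{\sigma_j}} .$$
This equals a fixed table plus $\frac\lambda2\sum_j\sigma_jz_j$. Therefore all the $P_\sigma$ have the same marginals, all have $V=0$, and for a constant $\theta_0$,
$$\theta(P_\sigma)=\theta_0+\sum_j\gamma_j\sigma_j,\qquad\gamma_j=\lambda\Gamma_j/2. \tag{6}$$

The next lemma says that a sample from these tables is little more informative than flips of a coin.

**Lemma 3.** *Let the $\sigma_j$ be independent with mean $\beta\in[-1,1]$. A procedure that does not depend on $\beta$ turns $t$ independent signs of mean $\kappa q\beta$ into a simulated sample with the following property. Its law is within total variation distance*
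$$\kappa\sqrt{tq}+|\beta|\sqrt{tq\lambda}$$
*of the law of $t$ samples from $P_\sigma$, averaged over $\sigma$.*

*Proof.* The $\chi^2$ divergence between signs with means $\xi$ and $\xi'$ is $(\xi-\xi')^2/(1-\xi'^2)$, and it bounds the relative entropy. By Pinsker's inequality, the laws of $s$ independent such signs satisfy
$$\mathrm{TV}\le\sqrt s\,|\xi-\xi'|\qquad\text{if }|\xi'|\le1/2. \tag{7}$$

A draw from $P_\sigma$ can be generated by first choosing a label, independently of $\sigma$:

- With probability $1-\alpha$, use a fresh sign of mean $\xi$ to select $\pi_+$ or $\pi_-$, and draw from it.
- With probability $\alpha-q\lambda$, draw from $\pi_0$.
- With probability $\lambda$ for each $j$, output $e_j^{\sigma_j}$.

First give the fresh signs mean $\kappa q\beta$ in place of $\xi$. Since $E|\xi-\kappa q\beta|\le\kappa\sqrt q$, this costs at most $\kappa\sqrt{tq}$ by (7).

The sample now depends on $\sigma$ only through the indices $j$ that occur as labels. Their expected number is at most $tq\lambda$. Replace those $\sigma_j$ by fair signs. By (7) and Jensen's inequality, this costs at most $|\beta|\sqrt{tq\lambda}$. The resulting procedure is the required simulation. ∎

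**Lemma 4.** *Given an amplifier and $t\ge1$, there is a family of rational tables $P_\sigma$, with $\alpha=1/2$, such that every estimator has, for some $\sigma$,*
$$\Pr\left(|\hat\theta-\theta|\ge\Delta\right)\ge\frac18,\qquad\text{where }\Delta=10^{-5}\,\Gamma\min\left(\frac{\sqrt q}{t},\ \frac1{\|z\|_1\sqrt t}\right).$$
*In particular, $R_t^0\ge\Delta^2/8$.*

*Proof.* If $q>t$, keep only $t$ light pairs. This does not change $\Delta$, since $\|z\|_1\ge1$. So assume $q\le t$, and choose a rational $\lambda\in[\lambda_0/2,\lambda_0]$, where
$$\lambda_0=10^{-4}\min\left(\frac1t,\ \frac1{\|z\|_1\sqrt{qt}}\right).$$
Then $\kappa=\lambda\|z\|_1$ and (5) holds.

Consider the two priors $\beta=\pm\beta_0$, with $\beta_0=\min(1,16/\sqrt q)$. By Lemma 3 and (7), each gives a sample within distance
$$\kappa\sqrt{tq}+\beta_0\sqrt{tq\lambda}+\sqrt t\,\kappa q\beta_0\le10^{-4}+0.16+16\cdot10^{-4}<\frac14$$
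of the simulation from fair signs. The two sample laws are therefore within distance $1/2$ of each other. Hence, under one of the priors, $\beta(\hat\theta-\theta_0)\le0$ with probability at least $1/4$.

Put $\Delta'=\frac12\beta_0\sum_j\gamma_j$. By (6), $\theta-\theta_0$ has mean $\pm2\Delta'$ and variance $(1-\beta_0^2)\sum_j\gamma_j^2$. Condition 3 gives $\sum_j\gamma_j^2\le8(\sum_j\gamma_j)^2/q$. By Chebyshev's inequality, $\theta$ deviates from its mean by more than $\Delta'$ with probability at most
$$\frac{32(1-\beta_0^2)}{\beta_0^2q}\le\frac18 .$$
Thus $|\hat\theta-\theta|\ge\Delta'$ with probability at least $1/8$ under that prior, and hence for some $\sigma$. Finally, $\beta_0q\ge\sqrt q$ gives $\Delta'\ge\sqrt q\,\lambda\Gamma/4\ge\Delta$. ∎

### 5.2 Two Rows

**Theorem 2.** *Let $n=2$ and $m\ge4$, and let $\psi$ be $xy$, $|x-y|$ or $(x-y)^2$. For every $t\ge1$,*
$$c\min\left(\frac1t,\frac{m^3}{t^2}\right)\le R_t^0\le R_t\le\min\left(\frac1{4t},\frac{96m^3}{t^2}\right).$$

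*Proof.* The upper bound follows from (3) and Theorem 1.

For the lower bound, take $0<\epsilon\le1/4$ with $q=\lfloor\epsilon m\rfloor\ge1$, and put $L=2q-1$. Choose distinct grid values
$$x_0=1,\ x_2,\dots,x_{L-1}\in[1-\epsilon,1],\qquad x_1,x_3,\dots,x_L\in(0,\epsilon],\qquad w_1,\dots,w_q\in(\tfrac14,\tfrac12].$$
For $0\le i<L$, the cell $(x_i,x_i)$ is heavy with $z=-1$, and the cell $(x_{i+1},x_i)$ is heavy with $z=+1$. The cells $(w_j,w_j)$ and $(0,0)$ are heavy with $z=0$. Take $h^\circ=(1,1)$. The light cells are
$$e_j^+=(x_0,w_j),\qquad e_j^-=(x_L,w_j).$$

| | $w_j$ | $x_0$ | $x_1$ | $x_2$ |
|---|---|---|---|---|
| $x_0$ | $+1$ (light) | $-1$ | | |
| $x_1$ | | $+1$ | $-1$ | |
| $x_2$ | | | $+1$ | $-1$ |
| $x_3$ | $-1$ (light) | | | $+1$ |

*Figure 1: The null table $z_j$ for $L=3$. Moving mass between the two light cells forces a change along the whole path. All $q$ light pairs share this path.*

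Each $z_j$ is an alternating cycle, so it is null. In the bipartite graph, $H$ is a path together with isolated edges. The cell $e_j^{\sigma_j}$ joins the edge $(w_j,w_j)$ to the path. The result is a forest, and a forest is free, as one sees by removing leaves.

For $\psi=|x-y|^p$ with $p\in\{1,2\}$, put $G=\sum_{i<L}|x_{i+1}-x_i|^p$. Then
$$(1-2\epsilon)^2L\le G\le L,\qquad \Gamma_j=G+(1-w_j)^p-(w_j-x_L)^p\in[G,G+1]. \tag{8}$$
Since $G\ge1/4$, this is an amplifier with $\Gamma=G$ and $\|z\|_1=2L$. The function $xy+\frac12(x-y)^2$ is additive, so the gains for $xy$ are $-\frac12$ times those for $p=2$.

Now set $\epsilon=1/4$. In all three cases $\Gamma\ge L/8$ and $L\ge q\ge m/7$. Lemma 4 completes the proof. ∎

The construction explains the exponent. The path magnifies each light cell's effect by order $m$, which multiplies its contribution to the variance by order $m^2$. The number of light pairs contributes another factor of order $m$.

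### 5.3 Multi-way Associations

With three marginals, the amplification can be iterated. For many rows we also use a theorem of Alon and Vũ [1]: as $N\to\infty$, there are invertible $N\times N$ matrices with 0/1 entries whose inverses have an entry of magnitude $N^{(1/2-o(1))N}$.

**Theorem 3.** *Let $\psi=x_1\cdots x_n$. Assume $n\ge3$ and $m\ge2$, or $n\ge6$ and $m\ge1$. There are numbers $T_-\ge4^m$ and $T_+=32d^3(n+1)^d$, depending only on $n$ and $m$, such that for every $t\ge1$,*
$$c\min\left(\frac1t,\frac{T_-}{t^2}\right)\le R_t^0\le R_t\le\min\left(\frac1{4t},\frac{T_+}{t^2}\right).$$
*For fixed $n$, both $T_-$ and $T_+$ are $2^{\Theta(m)}$. As $n\to\infty$, both are $n^{(1+o(1))nm}$, uniformly in $m$.*

*Proof.* The upper bound follows from (3) and Theorem 1. For the lower bound we build amplifiers with $q=1$. We write cells with integer coordinates $0,\dots,m$, so that $\psi=\prod_i(x_i/m)$. To verify that a table is null, it suffices to check its total and its marginals at non-zero values.

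**Case $3\le n\le5$.** We describe three coordinates. Any further coordinate copies the first.

| Heavy cell | Value of $z$ |
|---|---|
| $(i,i,i)$, for $1\le i<m$ | $2^{i-1}$ |
| $(i,0,i+1)$ and $(0,i,i+1)$, for $1\le i<m$ | $-2^{i-1}$ each |
| $(0,0,m)$ | $2^{m-1}$ |
| $(0,0,0)$ | $-1$ |
| $(m,m,0)$ | $0$ |

Let $e^+=(m,0,0)$, $e^-=(m,0,1)$ and $h^\circ=(1,1,1)$.

The total of $z$ is zero. For $1\le i<m$, the value $i$ has weight $2^{i-1}-2^{i-1}=0$ in each of the first two coordinates. The value $i+1$ has weight $2^i-2\cdot2^{i-1}=0$ in the third. At the value $1$ of the third coordinate, $e^-$ cancels $(1,1,1)$. At the value $m$ of the first, $e^-$ cancels $e^+$. Hence $z_1$ is null.

To check freeness, take a null table supported on $H$ and one light cell. The value $m$ of the second coordinate forces weight zero on $(m,m,0)$. The value $m$ of the first then forces zero on the light cell. The value $1$ of the third forces zero on $(1,1,1)$, which forces zero on $(1,0,2)$ and $(0,1,2)$. Continuing upward eliminates every non-zero cell, and the total eliminates the zero cell.

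Only the cells $(i,i,i)$ contribute to the gain. Thus $\Gamma\ge2^{m-2}(1-1/m)^5\ge2^{m-7}$, while $\|z\|_1\le2^{m+1}$. Lemma 4 gives the claim with $T_-=4^m$.

**Case $n\ge6$.** Put $N=n-4$. Take an invertible 0/1 matrix $M$ with columns $M_1,\dots,M_N$, and a non-zero $v\in\{0,1\}^N$. Let $w=M^{-1}v$. Of the sets $\{i:w_i>0\}$ and $\{i:w_i<0\}$, choose the one with the larger sum of $|w_i|$, and let $\tau$ be its indicator. Put $\chi=\sum_i\tau_iw_i$, so that
$$\|w\|_\infty\le|\chi|,\qquad\|w\|_1\le2|\chi|.$$
Choose $M$ and $v$ to maximize $|\chi|$. Taking $M=I$ and $v=\mathbf 1$ shows that $|\chi|\ge2$. Taking the Alon–Vũ matrix and a coordinate vector $v$ shows that $|\chi|\ge n^{(1/2-o(1))n}$.

A cell has $N$ *core* coordinates, followed by four that we call *link*, *output*, *trigger* and *balance*. In the following table, $i$ ranges over $1,\dots,N$.

| Heavy cell | Value of $z$ |
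|---|---|
| $(\ell v;\ \ell,0,0,0)$, for $1\le\ell\le m$ | $\chi^{\ell-1}$ |
| $(\ell M_i;\ (\ell+1)\tau_i,0,0,0)$, for $1\le\ell<m$ | $-\chi^{\ell-1}w_i$ |
| $(mM_i;\ 0,m\tau_i,0,0)$ | $-\chi^{m-1}w_i$ |
| $h^\circ=(\mathbf 0;\ 0,m,0,0)$ | $\chi^m$ |
| $h'=(m\mathbf 1;\ m,0,m,m)$ | $0$ |
| $(\mathbf 0;\ 0,0,0,0)$ | the value that makes the total zero |

Let $e^+=(\mathbf 0;0,0,m,0)$ and $e^-=(\mathbf 0;1,0,m,0)$.

At the value $\ell$, the core marginals of $z_1$ form the vector $\chi^{\ell-1}(v-Mw)=0$. The link value $1$ has weight $1-1=0$. Each later link value $\ell+1$ has weight $\chi^\ell-\chi^{\ell-1}\sum_i\tau_iw_i=0$. The same calculation with $\ell=m$ handles the output coordinate. The trigger and balance marginals vanish as well. Hence $z_1$ is null.

For freeness, take a null table on $H$ and one light cell. The balance coordinate forces zero on $h'$, and the trigger coordinate then forces zero on the light cell. Now proceed through $\ell=1,\dots,m$. The link value $\ell$ forces zero on $(\ell v;\ell,0,0,0)$. Since $M$ is invertible, the core value $\ell$ then forces zero on the $N$ cells built from $\ell M_1,\dots,\ell M_N$. Finally, the output coordinate eliminates $h^\circ$, and the total eliminates the last cell.

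Now exchange the values $0$ and $m$ in every coordinate except the output. This preserves nullity and freeness. The cell $h^\circ$ becomes $(m,\dots,m)$, and $h'$ becomes the zero cell. Every other cell has a zero in its output coordinate or in its core. The gain is therefore $\chi^m$, and we take $\Gamma=|\chi|^m$. Since $|\chi|\ge2$,
$$\|z\|_1\le2\left(|\chi|^m+(1+2|\chi|)\sum_{\ell=1}^m|\chi|^{\ell-1}\right)\le12\,\Gamma .$$
Lemma 4 gives the claim with $T_-=|\chi|^{2m}$. Hadamard's inequality gives $|\chi|\le N^{N/2+1}$, so $T_-=n^{(1+o(1))nm}$. ∎

**Rare values are not the cause.** In all three constructions $|H|\le nm$, and every coordinate value of a light cell also occurs in a heavy cell. In the tables of Lemma 4, every value that occurs in a row therefore has probability at least $1/(8nm)$.

**Empty cells are not essential.** Mix every $P_\sigma$ with the uniform table at weight $\eta$. The marginals remain common to all $\sigma$, and Lemma 1 gives $V\le\eta B^2$. The sample law moves by at most $t\eta$, and $\theta$ moves by at most $\eta$. Letting $\eta\to0$ shows that the lower bounds on $R_t$ also hold over strictly positive tables.

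## 6 Theoretical Comparisons with Simpler Estimators

### 6.1 The Margin-free Estimator

We have not optimized the constant in Lemma 4. Below the two-row threshold, however, the exact constant can be found. For distances it equals the margin-free bound (3).

**Theorem 4.** *Let $n=2$, and let $t\to\infty$ with $m=m(t)$ and $t/m^3\to0$. For $\psi=|x-y|$ and for $\psi=(x-y)^2$, both $R_t^0$ and $R_t$ equal $(1-o(1))/(4t)$. For $\psi=xy$, both equal $(1-o(1))/(16t)$.*

*Proof.* Since $xy+\frac12(x-y)^2$ is additive, the risks for $xy$ are exactly one quarter of those for $(x-y)^2$. By (3), it remains to bound $R_t^0$ from below for the distances.

We use the local asymptotic minimax theorem [18, Theorem 8.11] for a coin. Suppose $\hat h_t$ is computed, possibly with extra randomness, from $t$ independent signs of mean $h/\sqrt t$. Then for every $K>0$,
$$\sup_{I\text{ finite}}\ \liminf_{t\to\infty}\ \max_{h\in I}E\min\{(\hat h_t-h)^2,K\}\ge E\min\{Y^2,K\},\qquad Y\sim N(0,1). \tag{9}$$

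Fix $0<\epsilon\le1/4$ and use the amplifier of Theorem 2. Keep $\min(\lfloor\epsilon m\rfloor,t)$ light pairs, and let $q$ now denote this number. Then $q\to\infty$ and $\omega=\sqrt{t/(qL^2)}\to0$. Set
$$\zeta=\max(\sqrt\omega,\ q^{-1/4}),\qquad\alpha=\epsilon,\qquad\kappa=\frac{\zeta}{\sqrt{qt}},\qquad\lambda=\frac{(1-\epsilon)\kappa}L .$$
We have $q\lambda\le q\kappa\le\zeta\to0$, so (5) eventually holds.

For fixed $h$, let $\beta=h/(\zeta\sqrt q)$, which tends to zero. The signs in Lemma 3 then have mean $h/\sqrt t$. Since $t\lambda\le\zeta\omega$, the simulation error is at most $\zeta+|h|\sqrt{\omega/\zeta}\to0$.

By (6) and (8), $\gamma_j\le\kappa$. Under the prior, $\theta$ therefore has standard deviation at most $\zeta/\sqrt t$. Its mean is $\theta_0+\rho h/\sqrt t$, where
$$\rho=\frac{\sum_j\gamma_j}{\kappa q}\ge\frac{(1-2\epsilon)^3}2 .$$

Suppose $\hat\theta$ has mean squared error at most $r_t$ on every $P_\sigma$. Run it on the simulated sample, and put $\hat h_t=\sqrt t(\hat\theta-\theta_0)/\rho$. The triangle inequality in $L^2$ and the simulation bound give
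$$E\min\{(\hat h_t-h)^2,K\}\le\frac{(\sqrt{tr_t}+\zeta)^2}{\rho^2}+o(1).$$
Apply (9) and let $K\to\infty$. This gives $\liminf tr_t\ge(1-2\epsilon)^6/4$. Finally, let $\epsilon\to0$. ∎

### 6.2 Heavy-tailed Data and Random Projections

It is suggested in [12] that fixing the margins removes much of the non-normality of the data. In the worst case this effect is limited, even asymptotically.

In this subsection, the marginals $\mu_1,\mu_2$ are any finitely supported distributions on $\mathbb R$, with means $\bar x,\bar y$, and $\psi=xy$. Put $\tilde\psi=(x-\bar x)(y-\bar y)$. The unbiased estimator $\bar x\bar y+\frac1t\sum_i\tilde\psi(Z_i)$ uses only the two means, and its variance is $\mathrm{Var}_P(\tilde\psi)/t$.

**Proposition 5.** *With both maxima taken over tables with marginals $\mu_1,\mu_2$,*
$$\max_PV(P)\ge(3-2\sqrt2)\max_P\mathrm{Var}_P(\tilde\psi).$$
*No larger constant holds for all marginals.*

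*Proof.* Fix $P$, and put $v^2=\mathrm{Var}_P(\tilde\psi)$. Let $P'=\alpha P+(1-\alpha)\mu_1\times\mu_2$ with $\alpha=\sqrt2-1$. Since $\psi-\tilde\psi$ is additive, we may use $\tilde\psi$ in (1).

Write an additive $g$ as $g_0+g_1(x)+g_2(y)$, with $g_1$ and $g_2$ centered, and put $s^2=P(g_1+g_2)^2$. Under $P$, the mean of $(\tilde\psi-g)^2$ is at least $(v-s)^2$. Under $\mu_1\times\mu_2$, orthogonality makes it at least $\mathrm{Var}\,g_1+\mathrm{Var}\,g_2\ge s^2/2$. Hence
$$V(P')\ge\min_s\left[\alpha(v-s)^2+\frac{1-\alpha}2s^2\right]=\frac{v^2}{1/\alpha+2/(1-\alpha)}=(3-2\sqrt2)v^2 .$$

For sharpness, take boolean rows with common mean $p\to0$. By (2), every table has $V\le(3-2\sqrt2)p$. Identical rows have $\mathrm{Var}_P(\tilde\psi)=p(1-p)(1-2p)^2$. ∎

For example, let both rows have the histogram of a mean-zero vector $u$ with $f$ non-zeros. Let $\mathcal T=f\sum_ju_j^4/\|u\|^4$ be the kurtosis of those non-zeros. At $t=kD/f$, some table with these marginals has
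$$\frac{D^2V}{t}\ge(3-2\sqrt2)(\mathcal T-1)\frac{\|u\|^4}k .$$
Normal random projections have variance at most $2\|u\|^4/k$ [12]. Thus complete histograms cannot remove the dependence of CRS on the kurtosis.

## 7 From Samples Back to Sketches

We now consider actual CRS sketches, which hold the first $k$ non-zeros of each row after a random permutation. Let $P$ be the joint histogram of the matrix, let $f_i$ count the non-zeros of row $i$, and let $f=\max_if_i$. The target is $D\theta$.

**Proposition 6.** *Assume the setting of Theorem 2, with $T_-=T_+=m^3$, or the setting of Theorem 3.*

*(a) For $100\le k<f$, there is an estimator from the sketches and histograms whose mean squared error is at most*
$$\left(1+O\left(\sqrt{\tfrac{\ln k}k}\right)\right)\frac{fD}kV(P)+O\left(\frac{T_+f^2}{k^2}\right).$$

*(b) For every $k\ge1$ there are arbitrarily large $F$ with the following property. For every $D\ge F$, every estimator from the sketches and histograms has mean squared error at least $cF^2\min(1/k,\,T_-/k^2)$ on some matrix with $V(P)=0$ and $F/8\le f_i\le F$ for all $i$.*

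*Proof.* (a) Put $\eta=2\sqrt{\ln k/k}$ and $t=\lfloor(1-\eta)kD/f\rfloor$. By the Chernoff bound for sampling without replacement, a given row has $k$ or more non-zeros in the first $t$ permuted columns with probability at most $e^{-\eta^2k/2}=k^{-2}$. The sketches show whether this happens for some row, and in that case we output zero. Since $0\le D\theta\le2f$, this event contributes at most $4nf^2/k^2$.

Otherwise the sketches determine those $t$ columns. Convert them into $t$ independent draws as follows. After $j$ distinct columns have been used, repeat a uniformly chosen one with probability $j/D$, and otherwise take the next column. Output $D\hat\theta_{LS}$. Theorem 1 and the inequality $t\ge(1-\eta-1/k)kD/f$ give the bound.

(b) Apply Lemma 4 with $t=1000k$. Let $F\ge100t^2$ be a common denominator of the tables $P_\sigma$. Fill $F$ designated columns, in uniformly random order, so that their joint histogram is exactly $P_\sigma$. Set the other columns to zero. The zero cell is heavy, so the support remains free and $V=0$. Also $P_\sigma(h^\circ)\ge1/8$, so $f_i\ge F/8$.

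Consider the first $t$ designated columns in permuted order. Their law is within distance $t^2/F\le1/100$ of $t$ independent draws. By Chebyshev's inequality, $t$ independent draws contain at least $k$ copies of $h^\circ$, except with probability at most $1/100$. When they do, these columns and the permutation determine every sketch.

An estimator from sketches therefore yields an estimator in the model of Lemma 4, and the probability of any error event changes by at most $2/100$. For some $\sigma$ and some order of the columns, the sketch estimator thus errs by at least $F\Delta$ with probability at least $1/10$. The amplifiers of Section 5 give $\Delta^2\ge c\min(1/k,T_-/k^2)$. ∎

## 8 Conclusion

For two boolean rows, the asymptotic variance reported in [12] is attainable at every sample size, up to an additive $O((D/t)^2)$. Richer margins are much more expensive to exploit uniformly. Two histograms with $m$ levels need on the order of $m^3$ samples, three need exponentially many, and the margins of $n$ boolean rows need $n^{(1+o(1))n}$.

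These are worst-case statements, and they do not conflict with the gains observed on real data in [12]. We leave open the base of the exponential for three rows, and whether the constrained MLE itself matches the remainder in Theorem 1.
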